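# Limits of Joint Beamforming and Antenna Selection at Full Load: From Best-Conditioned Submatrices to a Sharp Feasibility Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrestha, Fu and Hong solve joint beamforming (BF) and antenna selection (AS), and its robust (RBF) version, by branch and bound (B&B). They test a learning-based acceleration on Rayleigh channels with as many active antennas as users. This work determines the optimum in that setting, when the numbers $M$ of users and $N$ of antennas grow proportionally and the SINR target satisfies $\gamma\gg\sqrt M$. Let $\Lambda=\ln\binom NM$. There are three results. First, among the square submatrices of an $N\times M$ complex Gaussian matrix, the largest squared least singular value is $(\Lambda+O(1))/M$, and the smallest squared Frobenius norm of the inverse is asymptotic to $\sqrt{27/32}\,M/\sqrt\Lambda$. Second, with channel error radius $\varepsilon$, joint RBF&AS has a sharp feasibility threshold at $\gamma\varepsilon^2=\Lambda/M$, which tends to $\ln4$ when half of the antennas are active. The optimal power under perfect channel knowledge is also found in closed form. Third, the B&B solves $\binom NM^{1-o(1)}$ convex programs, and selection rules that are stable under changes of the users miss all robustly feasible subsets.

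## I. Introduction

Joint beamforming and antenna selection asks for the least transmit power that serves $M$ users from $L$ out of $N$ antennas. Shrestha, Fu and Hong [1] gave an exact B&B method for this problem and for its worst-case robust version. They also trained a graph neural network to prune the search tree.

All their comparisons of the accelerated method with its baselines are at *full load*, $L=M$. One of them [1, Table IX] raises the SINR target at a fixed error radius. Within 6 dB, the fraction of feasible instances falls from 100% to 20%. The table is used there to compare algorithms, but it raises a question about the problem itself: *where is this transition, and does it survive in large systems?*

One might expect it to disappear. The squared least singular value of a fixed $M\times M$ channel matrix is of order $1/M$, so the tolerance of zero-forcing to channel errors vanishes. We show that optimal selection recovers a full factor of $M$, and that the transition converges to an explicit constant.

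**Contributions.**

- **The Best Square Submatrix.** We locate the largest squared least singular value over all square submatrices of a complex Gaussian matrix within a window of width $O(1/M)$. We also find the exact leading constant for the smallest Frobenius norm of the inverse.
- **Feasibility Threshold and Optimal Power.** These two quantities determine the feasibility threshold of joint RBF&AS and the optimal power of joint BF&AS. The converses cover all linear beamformers and need no rank-one condition.
- **Limits of B&B and Learning.** In this regime, the B&B of [1] has the exponent of exhaustive search. Knowing the channels of 99% of the users does not improve the exponent of blind guessing for a feasible subset. Replacing a single user moves the best-conditioned subset as far as an independent draw would.

**Related Works.** Worst-case RBF and its semidefinite relaxation (SDR) were studied in [2], [3]. Large-array analyses of AS such as [9] concern mutual information with few antennas on the other side of the link. B&B trees of polynomial size are known for random binary programs with a fixed number of constraints [16], whereas here that number grows.

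The standard subset selection bounds [4], [5] guarantee a square submatrix with
$$\sigma_{\min}^2(H_S)\ge \frac{\sigma_{\min}^2(H)}{M(N-M)+1},$$
and one with $\|H_S^{-1}\|_F^2\le(N-M+1)\|H^\dagger\|_F^2$. For Gaussian $H$ these bounds have orders $1/M$ and $M$. We show that the true orders are $1$ and $\sqrt M$. The Goreinov–Tyrtyshnikov–Zamarashkin conjecture [4] would give order one for the first quantity in the real case. It was recently proved for two columns [6], with a complex analogue in [7]. The closest random-matrix result that we know is Shmalo's exponential rate for the *worst*-conditioned square submatrix [8]. We know of no earlier sharp asymptotics for the best one.

Our proofs borrow several ideas. The law of the least singular value of one square matrix is due to Edelman [10]. Explaining an excess second moment by conditioning follows Robinson and Wormald [11]. The tilted ensemble of Appendix D was studied in [12], [13], and its additive decomposition is a known property of matrix inverse Gaussian laws [14]. Our treatment of stable rules follows the conditional landscape argument used for number partitioning in [15].

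**Notation:** $H_S$ consists of the rows of $H$ indexed by $S$. The eigenvalues of $G_S=H_S^HH_S$ are $\lambda_1(S)\le\dots\le\lambda_M(S)$. Singular values $s_1\ge s_2\ge\cdots$ are decreasing. The spectral, Frobenius and Schatten-3 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(3)}$. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $M$.

## II. Background

### A. Joint (R)BF&AS

Let $H=[h_1,\dots,h_M]\in\mathbb C^{N\times M}$ hold the channels and $W=[w_1,\dots,w_M]$ the beamformers. With a common SINR target $\gamma$, noise power $\sigma^2>0$ and error radius $\varepsilon$, the problem of [1] is
$$
\begin{aligned}
\underset{W}{\text{minimize}}\quad&\|W\|_F^2\\
\text{subject to}\quad&\min_{\|e\|\le\varepsilon}\frac{|(h_m+e)^Hw_m|^2}{\sum_{l\ne m}|(h_m+e)^Hw_l|^2+\sigma^2}\ge\gamma\quad\text{for all }m,\\
&W\text{ has at most }L\text{ nonzero rows}.
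\end{aligned}\tag{1}
$$
The BF case is $\varepsilon=0$. A set $S$ is *feasible* if some $W$ supported on $S$ meets the SINR constraints.

**Assumption 1.** The entries of $H$ are i.i.d. $\mathcal{CN}(0,1)$. As $M\to\infty$,
$$M/N\to\alpha\in(0,1),\qquad M\le L\le M+o(\sqrt M),\qquad \gamma/\sqrt M\to\infty .$$

Throughout, we write
$$\Lambda=\ln\binom NM,\qquad t^\star=\lim\frac\Lambda M=\frac{-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)}{\alpha}.$$

### B. Wishart Matrices and Their Shifts

Let $\mathcal W(k,j)$ be the law of $AA^H$ for a $k\times(k+j)$ standard complex Gaussian matrix $A$. Its density on $X\succ0$ is $f(X)\propto\det(X)^je^{-\operatorname{Tr}X}$ [17]. The next lemma can be read off this density.

**Lemma 1.** Let $X\sim\mathcal W(k,j)$ and let $Q\succeq0$ be fixed. The law of $X+Q$ has the following density with respect to $\mathcal W(k,j)$:
$$\ell^{k,j}_Q(X)=e^{\operatorname{Tr}Q}\det(I-X^{-1}Q)^j\,\mathbb 1\{X\succ Q\}.\tag{2}$$
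In particular, $V\sim\mathcal W(M,0)$ is memoryless: $\Pr(V\succ Q)=e^{-\operatorname{Tr}Q}$, and given this event, $V-Q\sim\mathcal W(M,0)$.

## III. Optimal Joint (R)BF&AS via Best-Conditioned Submatrices

### A. Preliminaries: From SINR Constraints to Eigenvalues

Zero-forcing gives a sufficient condition for feasibility. Any other beamformer can avoid only about $M/\gamma$ of the weakest eigenmodes.

**Lemma 2.** Let $G_S\succ0$.

(a) If $\kappa:=1-\varepsilon\sqrt{(1+\gamma)/\lambda_1(S)}>0$, then $S$ is feasible with power at most $\gamma\sigma^2\operatorname{Tr}(G_S^{-1})/\kappa^2$.

(b) Suppose that $W$ is supported on $S$ and meets the SINR constraints. Let $\delta\in(0,1)$ and $r=\lfloor M/(\gamma\delta^2)\rfloor\le M-2$. Then
$$\lambda_{r+2}(S)\ge(1-\delta)^2\gamma\varepsilon^2,\qquad \|W\|_F^2\ge(1-\delta)^2\gamma\sigma^2\sum_{i>r}\frac1{\lambda_i(S)}.$$

The proof is in Appendix A.

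### B. The Best Square Submatrix

**Theorem 1.** Let $H$ have i.i.d. $\mathcal{CN}(0,1)$ entries, with $M/N\to\alpha\in(0,1)$.

(a) The sequence $M\max_{|S|=M}\lambda_1(S)-\Lambda$ is bounded in probability.

(b) In probability,
$$\frac{\sqrt\Lambda}{M}\min_{|S|=M}\operatorname{Tr}(G_S^{-1})\longrightarrow\sqrt{\frac{27}{32}}.$$

The proof is in Appendices B–D. By Lemma 1, each $M\lambda_1(S)$ is a unit exponential variable. Part (a) says that their maximum is as large, up to $O(1)$, as if they were independent. This holds although two typical submatrices share a fraction $\alpha$ of their rows.

The second moment method alone does not prove this. Below the threshold, the normalized second moment of the number of good subsets tends to a constant greater than one. However, the block shared by two typical submatrices is $\alpha M\times M$, and so has the same aspect ratio as $H^H$. As a result, the same constant is the second moment of the conditional mean given $H^HH$. Conditioning on this one matrix therefore removes all of the excess variance.

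### C. Feasibility and Optimality

**Theorem 2.** Under Assumption 1, the following hold.

(a) If $\limsup\gamma\varepsilon^2<t^\star$, then (1) is feasible w.h.p. If $\liminf\gamma\varepsilon^2>t^\star$, then (1) is infeasible w.h.p.

(b) For $\varepsilon=0$, the optimal value $\mathsf P^\star$ of (1) satisfies
$$\mathsf P^\star=(1+o(1))\sqrt{\frac{27}{32}}\;\frac{\gamma\sigma^2M}{\sqrt{\ln\binom NM}}\qquad\text{in probability}.$$

The proof is in Appendix E. For the scaling $(N,M,L)=(2M,M,M)$ used most often in [1], the threshold is $\gamma\varepsilon^2=\ln4$ and the optimal power is about $0.78\,\gamma\sigma^2\sqrt M$.

**Remark 1.** A typical square channel has order $\sqrt M$ eigenvalues below any given constant, and selection works by clearing them away. This is why $\sqrt M$ appears twice in Assumption 1. With that many spare antennas, or with $\gamma=O(\sqrt M)$, these modes can be avoided by other means. We make no claim there.

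## IV. Limits of B&B and Learning

### A. Preliminaries: Search Trees and Stable Rules

Each branching in the B&B of [1] includes or excludes one antenna. A node is a leaf once it includes $L$ antennas or excludes $N-L$. Its lower bound is the optimal power, or its SDR value, when all antennas not yet excluded are used. The search stops when the relative gap between the incumbent and the least lower bound of an open node is within a tolerance.

For learned rules, we consider robustness to changes in the users. Let $H^\delta$ be obtained from $H$ by redrawing the channels of $\lceil\delta M\rceil$ uniformly chosen users.

**Definition 1.** A rule $\widehat S$ that outputs $L$ antennas is *user-stable* if
$$\lim_{\delta\to0}\limsup_{M\to\infty}\frac1N\,\mathbb E\,|\widehat S(H)\,\triangle\,\widehat S(H^\delta)|=0 .$$
A randomized rule uses the same internal randomness on both inputs.

For example, take a network with a bounded Lipschitz constant that scores the antennas. Add independent uniform noise of fixed width and keep the $L$ best scores. This rule is user-stable (Appendix F).

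### B. Performance Characterizations

**Theorem 3.** Let Assumption 1 hold, let $\gamma\varepsilon^2\to t\in[0,\infty)$, and fix $\eta>0$.

(a) W.h.p., under every branching rule, node order and fixed tolerance, the B&B solves at least $\binom NM^{1-\eta}$ distinct convex programs.

(b) Let $t>0$ and $\delta\in(0,1)$. Suppose that a list of at most $e^{(t-\eta)M}$ subsets of size $L$ is computed without the channels of $\lceil\delta M\rceil$ given users. W.h.p. it contains no feasible subset. If $t<t^\star$, then $\lceil e^{(t+\eta)M}\rceil$ uniformly random subsets contain a feasible one w.h.p.

(c) If $t>0$, a user-stable rule outputs a feasible subset with probability tending to zero.

(d) Let $S^\star$ maximize $\lambda_1$ over square subsets. Let $S^{\star\prime}$ be the maximizer after the channel of one user is redrawn. Then $|S^\star\cap S^{\star\prime}|/M\to\alpha$ in probability.

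The proof is in Appendix F. The overlap in (d) is that of two independent random subsets.

**Remark 2.** Theorem 3 is not a lower bound for all efficient algorithms. In particular, we do not claim that the classifier-guided search of [1] is user-stable. Part (c) says that if it keeps finding feasible subsets as $M$ grows, it cannot be.

## V. Comparison with Numerical Results

We ran no new simulations. Table IX of [1] uses $(N,M,L)=(8,4,4)$ and $\varepsilon=0.02$. In terms of $\gamma\varepsilon^2$, it reads as follows.

| $\gamma$ (dB) | 30.00 | 33.01 | 34.77 | 36.02 |
|---|---|---|---|---|
| $\gamma\varepsilon^2$ | 0.4 | 0.8 | 1.2 | 1.6 |
| Feasible instances out of 50 | 50 | 40 | 25 | 10 |

Here $\Lambda/M=(\ln70)/4\approx1.06$ and $t^\star=\ln4\approx1.39$. The observed midpoint lies between these values. With only four users, this is an illustration of Theorem 2 and not a test of it.

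## VI. Conclusion and Discussion

At full load and high SINR, the number of available subsets alone sets the asymptotic feasibility threshold and the optimal power. Good subsets exist, but the B&B of [1] needs a nearly exhaustive search, and stable rules miss the robustly feasible ones. Our proofs use the exact complex Wishart density, so real and non-Gaussian channels remain open. So do the crossover at $\gamma\asymp\sqrt M$, the limit law in Theorem 1(a), and whether a polynomial-time algorithm can reach any constant $\gamma\varepsilon^2>0$.

## Appendix A: Proof of Lemma 2

**(a)** Take $W_S=\beta H_SG_S^{-1}$ with $\beta^2=\gamma\sigma^2/\kappa^2$. Then $H^HW=\beta I$, and the power is as stated. For $\|e\|\le\varepsilon$, the vector $y=W^He/\beta$ has norm at most $\varepsilon/\sqrt{\lambda_1(S)}$. Let $y_{-m}$ be $y$ without its $m$th entry. Cauchy–Schwarz gives $|y_m|+\sqrt\gamma\|y_{-m}\|\le1-\kappa$. Hence $|1+y_m|^2\ge\gamma\|y_{-m}\|^2+\kappa^2$, which is the SINR constraint.

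**(b)** Put $B=H^HW$ and fix $m$. The span of the top two left singular vectors of $W$ contains a unit vector $u\perp w_m$, and $\|u^HW\|\ge s_2(W)$. Averaging the constraints for $e=\pm\varepsilon u$ gives
$$|B_{mm}|^2\ge\gamma\Big(\sum_{l\ne m}|B_{ml}|^2+\varepsilon^2s_2(W)^2+\sigma^2\Big).$$
Write $B=D(I+E)$, where $D$ is the diagonal part of $B$, and let $d=\min_m|B_{mm}|$. Then $\|E\|_F^2\le M/\gamma$ and $d^2\ge\gamma(\varepsilon^2s_2(W)^2+\sigma^2)$. At most $r$ singular values of $E$ exceed $\delta$, so
$$0<(1-\delta)d\le s_{M-r}(B)\le s_{M-r-1}(H_S)\,s_2(W).$$
Since $s_{M-r-1}(H_S)^2=\lambda_{r+2}(S)$, the first claim follows.

Also, $BB^H\succeq(1-\delta)^2d^2\Pi$ for a projector $\Pi$ of rank $M-r$. Therefore
$$\|W\|_F^2\ge\operatorname{Tr}(G_S^{-1}BB^H)\ge(1-\delta)^2\gamma\sigma^2\operatorname{Tr}(G_S^{-1}\Pi).$$
Ky Fan's principle gives the second claim. ∎

## Appendix B: Two Tail Bounds

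**Lemma 3.** Let $V\sim\mathcal W(n,0)$ and $0\preceq Q\preceq qI$. The probability that $V-Q$ has at most $r$ negative eigenvalues is at most
$$\exp\big(-\operatorname{Tr}Q+r(q+6\sqrt{nq})\big).$$

*Proof.* The matrix $X=V-Q$ has density $e^{-\operatorname{Tr}Q}c_ne^{-\operatorname{Tr}X}$ on $\{X\succ-Q\}$, where $c_n$ normalizes $\mathcal W(n,0)$. Enlarge this domain to $\{X\succ-qI\}$.

By Weyl's integration formula, the measure $c_ne^{-\operatorname{Tr}X}dX$ has eigenvalue density $\det[K(x_a,x_b)]_{a,b\le n}/n!$ on all of $\mathbb R^n$. Here
$$K(x,y)=e^{-(x+y)/2}\sum_{l<n}p_l(x)p_l(y),$$
and the $p_l$ are the Laguerre polynomials. Integrate $n-i$ variables over $(0,\infty)$ using orthonormality. This step is valid for any real values of the other variables. The mass of the matrices with exactly $i$ negative eigenvalues is thus
$$\frac1{i!}\int_{[-q,0]^i}\det[K(x_a,x_b)]_{a,b\le i}\,dx\le\frac{R^i}{i!},\qquad R=\int_{-q}^0K(x,x)\,dx,$$
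by Hadamard's inequality. For $u\ge0$ we have $p_l(-u)=\sum_a\binom la u^a/a!\le e^{2\sqrt{lu}}$, so $R\le nq\,e^{q+4\sqrt{nq}}$. Finally, $\sum_{i\le r}R^i/i!\le(1+R)^r$ and $1+nq\le e^{2\sqrt{nq}}$. ∎

**Lemma 4.** For all $\delta,A>0$ there is $c>0$ with the following property. If $X\sim\mathcal W(k,j)$ with $k\le M$ and $j\ge\delta M$, then $\Pr(\lambda_{\min}(X)\le2cM)\le e^{-AM}$.

*Proof.* Let $u$ be an independent uniform unit vector. Then $1/(u^HX^{-1}u)$ has the Gamma$(j+1)$ law. With probability $2^{1-k}$, the squared overlap of $u$ with the bottom eigenvector is at least $1/2$. Hence
$$\Pr(\lambda_{\min}(X)\le x)\le2^{k-1}\frac{(2x)^{j+1}}{(j+1)!}.$$
At $x=2cM$ with $4ec<\delta$, this is at most $2^M(4ec/\delta)^{\delta M}$. Take $c$ small. ∎

## Appendix C: The Conditional Second Moment

Call a random $M\times M$ matrix $Q\succeq0$ an *admissible shift of level* $\tau>0$ if its law is invariant under unitary conjugation and, almost surely,
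$$|\operatorname{Tr}Q/M-\tau|\le\eta_M,\qquad\|Q\|_{(3)}\le M^{0.7},$$
for a deterministic sequence $\eta_M\to0$. Write $Q_k$ for its leading $k\times k$ block.

**Lemma 5.** Let $Q,Q'$ be independent admissible shifts of level $\tau$, and let $X\sim\mathcal W(k,j)$ be independent of them. Put
$$\rho(k,j)=\mathbb E\big[\ell^{k,j}_{Q_k}(X)\,\ell^{k,j}_{Q'_k}(X)\big],\qquad v=\frac{\tau^2\alpha}{(1-\alpha)^2}.$$
For fixed $\delta>0$, $\rho$ is bounded uniformly over $k\le M$ and $\delta M\le j\le N$. It tends to $e^v$ along every such sequence with $k/(k+j)\to\alpha$.

*Proof.* Condition on $P=Q_k$ and $P'=Q'_k$. The expectation over the Wishart matrix is
$$\int \frac{f(X'-P)f(X'-P')}{f(X')}\,dX'.$$
Substitute $X'=X+P+P'$. Where $X\not\succeq cMI$, we have $\lambda_{\min}(X')\le2cM$ for large $M$. Each factor (2) is at most $e^{(\tau+1)M}$. By Lemma 4, this region contributes $o(1)$ when $c$ is small. Thus
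$$\rho=\mathbb E[F;\,X\succeq cMI]+o(1),\qquad F=\left[\frac{\det(X+P)\det(X+P')}{\det X\,\det(X+P+P')}\right]^j.$$

Let $A=X^{-1/2}PX^{-1/2}$ and define $A'$ likewise. On $X\succeq cMI$, both have norm $O(M^{-0.3})$. We can write $F^{1/j}=\det Y_1/\det Y_0$, where
$$Y_1=I+A',\qquad Y_0=I+A'^{1/2}(I+A)^{-1}A'^{1/2}.$$
By concavity of $\ln\det$, the logarithm of this ratio lies between $\operatorname{Tr}[Y_1^{-1}(Y_1-Y_0)]$ and $\operatorname{Tr}[Y_0^{-1}(Y_1-Y_0)]$. Since $Y_1-Y_0=A'^{1/2}A(I+A)^{-1}A'^{1/2}$, this gives
$$(1-o(1))\,\Xi\le\ln F\le\Xi,\qquad\Xi=j\operatorname{Tr}(X^{-1}Q_kX^{-1}Q'_k).\tag{3}$$

Now conjugate $Q$ and $Q'$ by independent Haar unitaries $U$ and $U'$, which does not change their laws. A $K$-Lipschitz function $\phi$ on the unitary group with the Frobenius metric satisfies $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{CK^2/M}$, with $C$ absolute [18]. By Hölder's inequality, $U\mapsto\operatorname{Tr}(BUQU^H)$ is $2\|B\|_{(3)}\|Q\|_{(3)}$-Lipschitz. Its mean is $\operatorname{Tr}B\operatorname{Tr}Q/M$.

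Apply this to $U$ with $B=jX^{-1}Q'_kX^{-1}$, and then to $U'$ with $B=(\operatorname{Tr}Q/M)\,jX^{-2}$. Both matrices are padded with zeros, and both have $\|B\|_{(3)}=O(M^{-0.3})$. For every real $a$ we obtain
$$\mathbb E_{U,U'}\,e^{a(\Xi-\Xi_0)}\le e^{Ca^2M^{-0.2}},\qquad\Xi_0=\frac{\operatorname{Tr}Q\,\operatorname{Tr}Q'}{M^2}\,j\operatorname{Tr}X^{-2}\le C.$$
So, on $X\succeq cMI$, the variable $F$ has a bounded second moment and $\Xi-\Xi_0\to0$ in probability. This proves boundedness.

If $k/(k+j)\to\alpha$, the Marchenko–Pastur law and Lemma 4 give $j\operatorname{Tr}X^{-2}\to\alpha/(1-\alpha)^2$ in probability. By (3) and uniform integrability, $\rho\to e^v$. ∎

**Lemma 6.** Let $Q$ be an admissible shift of level $\tau$, and put $\ell=\mathbb E_Q\,\ell_Q^{M,0}$. Let $\mathcal G$ be a set of matrices defined by their spectra, with $\mathbb E[\ell(V);V\notin\mathcal G]\to0$ for $V\sim\mathcal W(M,0)$. For square subsets and $\delta\in(0,1-\alpha)$, define
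$$u_S=\ell(G_S)\mathbb 1\{G_S\in\mathcal G\},\qquad Z=e^{-\Lambda}\sum_Su_S,\qquad D_\delta=e^{-\Lambda}\!\!\sum_{S':\,|S\setminus S'|\le\delta M}\!\!\mathbb E[u_Su_{S'}].$$
Then $Y=\ell^{M,N-M}_{\tau I}(H^HH)$ satisfies
$$\mathbb E(Z-Y)^2\le D_\delta+o(1),\qquad\lim_{\eta\to0}\limsup_{M\to\infty}\Pr(Y<\eta)=0.$$

*Proof.* *Pairs.* The function $\ell$ depends only on the spectrum, so $\ell(G_S)=\ell(H_SH_S^H)$. Let $T\subseteq S$ have $k=M-j$ elements. By right unitary invariance, $\mathbb E[\ell(G_S)\mid H_T]$ depends only on $X=H_TH_T^H\sim\mathcal W(k,j)$. Weighting by $\ell$ adds an independent $Q$ to $H_SH_S^H$, and therefore adds $Q_k$ to its block $X$. By Lemma 1,
$$\mathbb E[\ell(G_S)\mid H_T]=\mathbb E_Q\,\ell_{Q_k}^{k,j}(X).\tag{4}$$
Two square submatrices are independent given their common rows. Hence $\mathbb E[\ell(G_S)\ell(G_{S'})]=\rho(M-j,j)$ when $|S\setminus S'|=j$. For a uniform $S'$, $|S\cap S'|/M\to\alpha$ in probability. Lemma 5 now gives
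$$\mathbb EZ^2\le D_\delta+e^v+o(1).$$

*The variable $Y$.* Put $G=H^HH$ and $j=N-M$. Lemma 5 gives $\mathbb EY^2\to e^v$. On $G\succeq cMI$ we have $j\operatorname{Tr}G^{-2}\le C$. Expanding the logarithm in (2) on this event gives
$$Y^4\le C\,\ell^{M,j}_{4\tau I}(G),\qquad\ln Y\ge\tau\,(M-j\operatorname{Tr}G^{-1})-C.$$
Off this event, use $Y\le e^{\tau M}$ and Lemma 4. We get $\mathbb EY^4\le C$. The variable $M-j\operatorname{Tr}G^{-1}$ has mean zero and variance $MN/(j^2-1)=O(1)$ [17, Lemma 2.10]. This proves the second claim.

*The cross term.* Weighting by $\ell(G_S)$ also adds $Q$ to $G=G_S+G_{S^c}$. Hence
$$\widehat Y:=\mathbb E[\ell(G_S)\mid G]=\mathbb E_Q\,\ell^{M,j}_Q(G).$$
Lemma 5 shows that $\mathbb E\widehat Y^2$ is bounded. With $Q'=\tau I$, it also shows that $\mathbb E[\ell(G_S)Y]\to e^v$. For every $K>0$,
$$\mathbb E[\ell(G_S)Y;\,G_S\notin\mathcal G]\le K\cdot o(1)+\mathbb E[\widehat YY^2]/K\le o(1)+C/K.$$
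So $\mathbb E[ZY]\to e^v$. Expanding $\mathbb E(Z-Y)^2$ completes the proof. ∎

## Appendix D: Proof of Theorem 1

Let $n_j=\binom Mj\binom{N-M}j$ count the square subsets $S'$ with $|S\setminus S'|=j$. For any $c>0$, a small enough $\delta$ gives
$$\sum_{j\le\delta M}n_j\le e^{cM}\quad\text{for large }M.\tag{5}$$

### A. Proof of (a)

Lemma 1 and a union bound give $\Pr(M\max_S\lambda_1(S)>\Lambda+x)\le e^{-x}$.

For the other direction, fix $x>0$ and put $t=(\Lambda-x)/M$. Apply Lemma 6 with $Q=tI$, $\tau=t^\star$ and no restriction $\mathcal G$. Then $u_S=e^{Mt}\mathbb 1\{\lambda_1(S)>t\}$, and
$$D_\delta=e^{-x}\Big(1+\sum_{1\le j\le\delta M}n_j\pi_j\Big),\qquad\pi_j=\Pr\big(\lambda_1(S')>t\mid\lambda_1(S)>t\big),$$
where $|S\setminus S'|=j$. By (4) and conditional Jensen, $\pi_j$ is nonincreasing in $j$.

Let $X$ be the leading $(M-j)\times(M-j)$ block of $V\sim\mathcal W(M,0)$. Let $\nu(\cdot)$ count the eigenvalues below $t$. By (4) and Lemma 1,
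$$\pi_j=e^{-Mt}\,\mathbb E\,\ell^{M-j,j}_{tI}(X+tI)=e^{-jt}\,\mathbb E\det(I+tX^{-1})^{-j}\le\mathbb E\,2^{-j\nu(X)}.$$
Interlacing gives $\nu(X)\ge\nu(V)-j$. With $r=\lfloor\sqrt{Mt}/13\rfloor$, Lemma 3 gives $\Pr(\nu(V)\le r)\le e^{-Mt/2}$ for large $M$. Therefore
$$\pi_j\le e^{-Mt/2}+2^{-jr/2}\qquad(1\le j\le r/2).$$
Since $n_j\le N^{2j}$, these values of $j$ contribute $o(1)$ in total. For $j>r/2$, monotonicity gives $\pi_j\le e^{-c'M}$ for some $c'>0$. Choosing $\delta$ by (5), we conclude that
$$\sum_{1\le j\le\delta M}n_j\pi_j\to0.\tag{6}$$
Lemma 6 now gives
$$\Pr(Z=0)\le\Pr(Y<\eta)+e^{-x}/\eta^2+o(1).$$
The variable $Y$ does not depend on $x$. Let $M\to\infty$, then $x\to\infty$, then $\eta\to0$. ∎

### B. Proof of (b)

For $a>0$, put $s=a\sqrt M$. Let $\mu_s$ be the probability measure with density
$$\exp\big(M\Phi_M(a)-s\operatorname{Tr}V^{-1}\big)\tag{7}$$
with respect to $\mathcal W(M,0)$; this defines $\Phi_M$. Write $\mathbb E_s$ for expectation under $\mu_s$, and put
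$$T_z=\operatorname{Tr}(V+zI)^{-1},\qquad y_M(a)=\frac{\mathbb E_sT_0}{\sqrt M}=\Phi_M'(a),\qquad y(a)=\frac{3}{(16a)^{1/3}}.$$

*Step 1: the typical value of $T_0$.* The eigenvalue density of $\mu_s$ is proportional to $\prod_{i<l}(x_i-x_l)^2\prod_ie^{-x_i-s/x_i}$. Integration by parts against the functions $1$ and $1/(x+z)$ gives, for $z\ge0$,
$$s\,\mathbb E_s\operatorname{Tr}V^{-2}=M,\qquad\mathbb E_s[T_z^2+T_z]=s\,\mathbb E_s\operatorname{Tr}\big[V^{-2}(V+zI)^{-1}\big].\tag{8}$$
For $z>0$, use
$$\frac1{x^2(x+z)}=\frac1{zx^2}-\frac1{z^2x}+\frac1{z^2(x+z)}.$$
Put $g(z)=\mathbb E_sT_z/\sqrt M$ and $\omega(z)=(\operatorname{Var}_sT_z+\mathbb E_sT_z)/M\ge0$. Then (8) becomes
$$a\,y_M=z+ag-z^2g^2-z^2\omega=z+\frac{a^2}{4z^2}-\Big(zg-\frac a{2z}\Big)^2-z^2\omega.\tag{9}$$
Since $\min_{z>0}\{z+a^2/(4z^2)\}=a\,y(a)$, we get $y_M(a)\le y(a)$ for all $M$ and $a$.

The Brascamp–Lieb inequality [19] states that $\operatorname{Var}\phi\le\mathbb E[\nabla\phi^T(\nabla^2\Psi)^{-1}\nabla\phi]$ under a density $e^{-\Psi}$ on a convex domain, when $\nabla^2\Psi\succ0$. For the ordered eigenvalues, $\nabla^2\Psi\succeq\operatorname{diag}(2s/x_i^3)$. Hence
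$$\operatorname{Var}_sT_z\le\mathbb E_sT_0/(2s)=O(1)\qquad\text{for all }z\ge0.$$
So $\omega\to0$ uniformly in $z$.

The function $zg-a/(2z)$ is negative near $z=0$. At $z_1=2a\,y(a)$, the first equality in (9) gives $z_1^2g^2-ag>0$ for large $M$, so the function is positive there. It therefore vanishes at some $z<z_1$. At that point, (9) gives $y_M\ge y(a)-o(1)$.

Thus $T_0/\sqrt M\to y(a)$ in $\mu_s$-probability. By dominated convergence, $\Phi_M(a)\to\frac32a\,y(a)$. For $y=y(a)$, this gives
$$\Phi_M(a)-ay\longrightarrow\frac{ay}2=\frac{27}{32y^2}=:J(y).$$

*Step 2: the lower bound.* Every $y>0$ equals $y(a)$ for some $a$. Markov's inequality under $\mathcal W(M,0)$ gives
$$\Pr(T_0\le y\sqrt M)\le e^{-M(J(y)+o(1))}.\tag{10}$$
Let $y^\star=\sqrt{27/(32t^\star)}$. If $y<y^\star$, then $J(y)>t^\star$. By a union bound, w.h.p. no square subset has $\operatorname{Tr}G_S^{-1}\le y\sqrt M$.

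*Step 3: $\mu_s$ is a shifted Wishart law.* For $\Theta\succeq0$, substitute $V=(I+\Theta)^{-1/2}\widetilde V(I+\Theta)^{-1/2}$. The Jacobian is $\det(I+\Theta)^{-M}$, so
$$\mathbb E_s\,e^{-\operatorname{Tr}\Theta V}=\det(I+\Theta)^{-M}\;\mathbb E_s\,e^{-s\operatorname{Tr}\Theta\widetilde V^{-1}}.$$
The first factor is the Laplace transform of $\mathcal W(M,0)$. Hence $\mu_s$ is the law of a $\mathcal W(M,0)$ matrix plus an independent $Q=s\widetilde V^{-1}$, where $\widetilde V\sim\mu_s$.

By Step 1, $\operatorname{Tr}Q/M\to a\,y(a)$ in probability. By (8) at $z=0$,
$$\mathbb E\operatorname{Tr}Q^3=s^2\,\mathbb E_s[T_0^2+T_0]=O(M^2).$$
So $Q$ becomes admissible after conditioning on a spectral event of probability $1-o(1)$. For large $M$, the function $\ell$ of the conditioned shift is at most twice the density (7).

*Step 4: the upper bound.* Let $y=y(a)>y^\star$. Take any $\eta>0$ with $J(y)+a\eta<t^\star$, and put $\mathcal G=\{|T_0/\sqrt M-y|\le\eta\}$. Then
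$$\mathbb E[\ell(V);V\notin\mathcal G]\le2\mu_s(\mathcal G^c)\to0.$$
By (7), $u_S\le e^{\Lambda-c'M}$ for some $c'>0$. Since $\mathbb Eu_{S'}\le1$, (5) gives $D_\delta\to0$ for small $\delta$. By Lemma 6, $Z>0$ w.h.p. So some square subset has $\operatorname{Tr}G_S^{-1}\le(y+\eta)\sqrt M$.

Finally, $y^\star\sqrt M$ is asymptotic to $\sqrt{27/32}\,M/\sqrt\Lambda$. ∎

## Appendix E: Proof of Theorem 2

Both achievability claims follow from Theorem 1 and Lemma 2(a), since $(1+\gamma)/\gamma\to1$.

For the converses, let $W$ be feasible for (1). Enlarge its support to a set $S$ of size $L=M+b$, and let $S'\subseteq S$ be any square subset. Interlacing gives $\lambda_i(S)\le\lambda_{i+b}(S')$ for $i\le M-b$. Fix $\delta\in(0,1)$ and take $r$ as in Lemma 2(b). By Assumption 1, $r+b=o(\sqrt M)$.

**(a)** Lemma 2(b) implies that
$$G_{S'}-t_1I\text{ has at most }r+b+1\text{ negative eigenvalues whenever }t_1\le(1-\delta)^2\gamma\varepsilon^2.\tag{11}$$
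If $\liminf\gamma\varepsilon^2>t^\star$, a small $\delta$ allows a constant $t_1>t^\star$. By Lemma 3, each $S'$ has this property with probability at most $e^{-Mt_1+o(M)}$. A union bound over the $e^\Lambda$ square subsets proves infeasibility.

**(b)** For any $\theta>0$, Lemma 2(b) gives
$$\|W\|_F^2\ge(1-\delta)^2\gamma\sigma^2\Big(\operatorname{Tr}(G_{S'}+\theta I)^{-1}-\frac{r+b}{\theta}\Big).$$
By memorylessness and (10),
$$\Pr(T_\theta\le y\sqrt M)=\Pr(T_0\le y\sqrt M\mid V\succ\theta I)\le e^{-M(J(y)-\theta+o(1))}.$$
For $y<y^\star$, choose $\theta<J(y)-t^\star$ and take a union bound. W.h.p., $\mathsf P^\star\ge(1-\delta)^2\gamma\sigma^2(y-o(1))\sqrt M$. Let $\delta\to0$ and $y\uparrow y^\star$. ∎

## Appendix F: Proof of Theorem 3

**(a)** Fix a small $\delta>0$. By Lemma 4 and a union bound, w.h.p. every set of at least $M+\lceil\delta M\rceil$ antennas has $\lambda_1\ge cM$. Put $b_0=N-M-\lceil\delta M\rceil$, which is less than $N-L$ for large $M$.

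By Lemma 2(a), every node that excludes at most $b_0$ antennas has lower bound $O(\gamma\sigma^2)$. By Theorem 2(b), every incumbent has value at least $c\gamma\sigma^2\sqrt M$. Such a node cannot be discarded, and the search cannot stop while it is open.

The tree therefore contains every sequence of $M-1$ inclusions and $b_0$ exclusions. Two such nodes have different excluded sets, because at their last common ancestor one includes the antenna that the other excludes. Their number is $\binom{N-\lceil\delta M\rceil-1}{M-1}$, which exceeds $\binom NM^{1-\eta}$ for small $\delta$ and large $M$.

**(b)** We may assume $\eta\le t$. Fix $t_1\in(t-\eta,t)$, and replace each listed set by its first $M$ elements. By (11), feasibility forces the resulting $G_S-t_1I$ to have at most $r'=o(\sqrt M)$ negative eigenvalues.

Put $j=\lceil\delta M\rceil$ and $k=M-j$. Write $H_S=[A,B]$, where $B$ holds the $j$ unseen users, and put $X=A^HA\sim\mathcal W(k,j)$. We claim that for each $\xi>0$, w.h.p. all square subsets satisfy
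$$X\succeq cMI,\qquad\operatorname{Tr}X^{-1}\ge k/j-\xi.\tag{12}$$
The first property follows from Lemma 4. For the second, consider $\sum_i1/\max\{s_i(A)^2,cM\}$. This function of $A$ is $O(1/M)$-Lipschitz, and its mean is $k/j+o(1)$ by the Marchenko–Pastur law. Gaussian concentration bounds the probability of a constant deviation by $e^{-c'M^2}$. A union bound proves (12).

Now condition on the seen channels and on the list, and assume (12). Write $A=UX^{1/2}$ and complete $U$ to a unitary matrix $[U,U_\perp]$. Then $B_1=U^HB$ and $B_0=U_\perp^HB$ are independent Gaussian matrices, and $B_0$ is $j\times j$. For $x=(-X^{-1/2}B_1y,\;y)$,
$$x^H(G_S-t_1I)x=y^H(B_0^HB_0-Q)y,\qquad Q=t_1(I+B_1^HX^{-1}B_1).$$
So feasibility forces $B_0^HB_0-Q$ to have at most $r'$ negative eigenvalues.

Except with probability $e^{-tM}$, we have $\|B_1\|^2\le CM$ and hence $\|Q\|=O(1)$. By Lemma 3, the conditional probability of feasibility is at most $e^{-tM}+e^{o(M)}\mathbb Ee^{-\operatorname{Tr}Q}$. By (12),
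$$\mathbb Ee^{-\operatorname{Tr}Q}=e^{-t_1j}\det(I+t_1X^{-1})^{-j}\le e^{-t_1(1-\xi)M+O(1)}.$$
Choose $\xi$ with $t_1(1-\xi)>t-\eta$ and sum over the list.

For the converse, take $t<t_2<\min\{t^\star,t+\eta\}$ and apply Lemma 6 with $Q=t_2I$. By (5), $D_\delta\to0$ for small $\delta$, so $Z$ is bounded away from zero in probability. A fraction $e^{-Mt_2}Z$ of the square subsets have $\lambda_1>t_2$. These subsets and their supersets are feasible by Lemma 2(a). The random list therefore contains a feasible subset w.h.p.

**(c)** Choose $\xi>0$ so that a Hamming ball of radius $\xi N$ has at most $e^{tM/2}$ members. The ball around $\widehat S(H^\delta)$ is computed without the original channels of the redrawn users. By (b), w.h.p. it contains no $L$-subset that is feasible for $H$. Hence
$$\Pr(\widehat S(H)\text{ is feasible})\le o(1)+\frac{\mathbb E|\widehat S(H)\triangle\widehat S(H^\delta)|}{\xi N}.$$
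Let $M\to\infty$ and then $\delta\to0$.

We also verify the example after Definition 1. Let the score map be $K$-Lipschitz from the Frobenius norm to $\ell_2$, and let $\Delta$ be the change in the scores. The Jacobian has squared Frobenius norm at most $K^2N$. The Gaussian Poincaré inequality in the redrawn columns, averaged over their choice, gives $\mathbb E\|\Delta\|^2=O(\delta K^2N)$.

Pair the antennas that leave the selection with those that enter it. For $a>0$, each pair either contains an antenna with $|\Delta_n|>a$, or its leaving antenna had a noisy score within $2a$ of the cutoff. Given $H$, the noisy scores are independent with bounded densities. By the Vapnik–Chervonenkis bound for intervals, the fullest interval of length $2a$ holds $O(aN+\sqrt N)$ of them in expectation. Taking $a=\delta^{1/3}$ gives $O(\delta^{1/3}N+\sqrt N)$ expected changes.

**(d)** Use $t=(\Lambda-x)/M$, $n_j$, $\pi_j$ and $\delta$ from Appendix D-A. Count the pairs $(S,S')$ with $|S\setminus S'|=j$ such that $\lambda_1(S)>t$ before the redraw and $\lambda_1(S')>t$ after it.

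The two submatrices share an $(M-j)\times(M-1)$ block and are otherwise independent. The probability that both are good is thus $\mathbb E[\Pr(\lambda_1(S)>t\mid\text{block})^2]$. For $j\ge1$, enlarging the block to full rows bounds this by $e^{-Mt}\pi_j$. For $j=0$, it equals $e^{-Mt}\pi_1$ by transposition. The expected number of pairs is therefore at most $e^xn_j\pi_{\max\{j,1\}}$.

By (6), the sum over $0\le j\le\delta M$ tends to zero. For $j>\delta M$, Lemma 5 bounds each term by $Ce^{2x}n_je^{-\Lambda}$. The weights $n_je^{-\Lambda}$ form a hypergeometric law concentrated at $j/M=1-\alpha$. So w.h.p. all good pairs have overlap $(\alpha+o(1))M$. By Theorem 1(a), $(S^\star,S^{\star\prime})$ is a good pair with limiting probability tending to one as $x\to\infty$. ∎
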